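# Tree-Structured Relational Preference Networks under the Zero-One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-structured conditional preference relational networks (CPR-nets) are known to be online learnable for losses that add up over table entries. Whether a recommendation is right or wrong is not such a loss. With $a$ attributes, the known learner can make $a/2$ times as many mistakes as the best network. We reduce this ratio to $1+\varepsilon$. For constant arity, clause size and domain size, and any fixed $\varepsilon>0$, we give an improper learner that runs in quasi-polynomial time per trial. On any sequence of optimization tasks, its expected number of mistakes is at most $1+\varepsilon$ times that of the best tree-structured CPR-net, plus a polynomial term independent of the number of trials. For ranking tasks, we obtain the ratio $2+\varepsilon$ against a loss that charges each pair of outcomes at most once. Finally, we show that any convex surrogate of the zero-one loss with ratio at most $a^{1/20}$ has dimension $a^{\Omega(\log a/\log\log a)}$, which nearly matches our construction.

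## 1 Introduction

A system that configures a product or plans a trip is judged by how often its proposal is the one the user wanted. Its model of the user will sometimes fail, and a single unusual request may contradict almost every part of that model. A learning algorithm should pay for such a request once, since it spoils one recommendation.

Conditional preference networks (*CP-nets*) [5] describe a user by local tables, each ordering the values of an attribute given the values of its parents. Their exact learnability is studied in [2,16]. Koriche [14,15] lifted them to relational domains. In his *CPR-nets*, one table can say, for every course of every menu, that white wine is preferred to red when the course is fish. His main result is that tree-structured CPR-nets of constant clause and domain size are efficiently online learnable from optimization tasks and from ranking tasks [14, Theorems 4 and 5]. The algorithm is Expanded Hedge [11,13], implemented with the Matrix-Tree Theorem. A similar method has since been used for Bayesian networks on trees and on known chordal skeletons [3].

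These online results need a loss that is a sum over the tables of the network. For optimization tasks, the loss in [14] counts the entries that the user's choice contradicts. As a bound on the number of wrong recommendations, it loses a factor of order $a$, the number of attributes, and Example 1 shows that the algorithm really suffers this factor. The mismatch resembles that between the Hamming and subset losses in multi-label classification [9]. Running Hedge over all networks removes it, but takes time exponential in $a$.

In this paper, we remove the linearity restriction in quasi-polynomial time. Let the schema have $r$ references, with constant arity, clause size and domain size. If some tree-structured CPR-net makes $M$ mistakes on a sequence of optimization tasks, our learner makes at most
$$(1+\varepsilon)M+a^{O(1/\varepsilon)}\log(a+r)$$
mistakes in expectation. Each trial takes time $(a+r)^{O(\log a/\varepsilon)}$ times a polynomial in the size of the instance. Nothing is assumed about the sequence or the height of the tree. The result extends to acyclic networks of bounded in-degree and treewidth. For ranking tasks, we bound the learner's Kendall loss by $2+\varepsilon$ times the number of pairs on which the best network contradicts the user, plus an additive term.

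This guarantee has a price. The learner of [14] runs in polynomial time, predicts with a CPR-net, and has vanishing regret for its own loss. Ours is quasi-polynomial, predicts with a different kind of hypothesis, and keeps the factor $1+\varepsilon$. We prove that the first cost is nearly unavoidable for convex surrogates, a family of methods that includes both learners. Any such surrogate with ratio at most $a^{1/20}$ has dimension $a^{\Omega(\log a/\log\log a)}$. Whether some other method achieves a constant ratio in polynomial time remains open.

Our hypotheses are strategies in a repeated version of the two-person pebble game of Dymond and Tompa [10]. The learner simulates both players, so the feedback is the same as in [14]. Improper online learning through a hierarchy of relaxations appears, for other problems, in [19]. The main difficulty here is to extract a recommendation from a randomized strategy that need not agree with any network.

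## 2 Language and Semantics

We use the framework of [14] and recall the part that the proofs need. The schema has $a\ge2$ attributes and $r$ references, all of constant arity, and at most $d$ values per attribute.

**Language.** A *rule* $e$ for an attribute $v$, called its *head*, consists of a preference clause for $v$ and a table for that clause. The body of the clause mentions a set $par(e)$ of other attributes, its *parents*. The table has one *entry* for each tuple of parent values, and each entry totally orders the values of $v$.

A CPR-net $N$ selects one rule per attribute. Its dependency graph has an edge from each parent to the corresponding head. We consider only acyclic networks. Such a network is *tree-structured* if every rule has at most one parent. Its *height* is the largest number of attributes on a directed path.

Let $\mathcal R$ be the set of rules with at most $c$ atoms in the body and at most $p$ parents, up to renaming of variables. We assume that $\mathcal R$ contains a parentless rule for each attribute, adding one if necessary. All networks below take their rules from $\mathcal R$. Throughout, $c$, $d$ and $p$ are constants, so that
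$$s=|\mathcal R|+a\le(a+r)^{O(1)}.$$

**Semantics.** A *skeleton* fixes the objects and the references. An *interpretation* $J$ extends it by assigning to each attribute $v$ a function $J_v$ from object tuples to values. For a set $U$ of attributes, we write $J_U=(J_u)_{u\in U}$. At each object tuple of its head, a rule $e$ selects an entry by aggregating the parent values reached by its clause. This selection depends only on the skeleton and on $J_{par(e)}$, and it takes polynomial time.

A *partial interpretation* $I$ leaves some values unknown, and a *completion* of $I$ fills them in. Let $X$ assign functions to a set of attributes containing $par(e)$. We write $e(I,X)$ for the function on the head of $e$ that keeps the values known in $I$ and gives each unknown position the top value of the selected entry. A completion $J$ *satisfies* a rule $e$ with head $v$ if $J_v=e(I,J)$, and *violates* it otherwise.

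By induction along a topological order, exactly one completion satisfies all the rules of an acyclic network $N$. This is the optimal completion of [14], and we denote it by $N(I)$.

**Hypotheses.** An *inquiry of depth $\rho$* is a game between an *examiner* and a *respondent*. Its states are triples $(U,v,j)$, where $U$ is a set of attributes, $v\notin U$ is the *target*, and $j$ is a counter. The examiner opens by choosing an attribute $v$, which gives the state $(\emptyset,v,\rho)$. In a state $(U,v,j)$, the respondent has two kinds of moves.

- It may *cite* a rule $e\in\mathcal R$ with head $v$ and $par(e)\subseteq U$. This ends the inquiry.
- If $j\ge1$, it may *propose* an attribute $w\notin U\cup\{v\}$. The examiner then chooses the next state, either $(U,w,j-1)$ or $(U\cup\{w\},v,j-1)$.

The respondent always has between $1$ and $s$ moves. We omit the counter when it is clear.

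A *hearing* consists of $K\ge1$ successive inquiries. Let $\Gamma$ be the tree of all histories of a hearing, so that $|\Gamma|=s^{O(K(\rho+1))}$. A *policy* $\sigma$ assigns to each respondent node of $\Gamma$ a distribution over its children. Policies are the hypotheses of our learner.

The *inquiry depth* of $N$ is the least $\rho$ for which the respondent can answer every inquiry of depth $\rho$ while citing only rules of $N$.

**Lemma 1.** *A tree-structured CPR-net of height $h$ has inquiry depth at most $\lceil\log_2h\rceil$. An acyclic CPR-net of in-degree $p$, whose undirected dependency graph has treewidth $\tau$, has inquiry depth $O((p+1)(\tau+1)\log a)$.*

*Proof.* In a state $(U,v)$, let $A$ be the set of attributes with a directed path to $v$ that avoids $U$, including $v$ itself. If $A=\{v\}$, the respondent cites the rule of $N$ for $v$.

In a tree-structured network, $A$ is a chain $v=v_1,\dots,v_i$ with $i\le h$, each element being followed by its parent. If $i\ge2$, the respondent proposes $v_{\lceil i/2\rceil+1}$. The two possible next states have chains of lengths $\lfloor i/2\rfloor$ and $\lceil i/2\rceil$. This proves the first claim.

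For the second, there is a rooted forest of height $O((\tau+1)\log a)$ on the attributes, in which every dependency joins a vertex to one of its ancestors [4]. Since $A$ is connected, it has a top element $w$ that is an ancestor in this forest of all its other elements. If $w\ne v$, the respondent proposes $w$, which then either leaves $A$ or becomes the target. If $w=v$, it proposes a parent of $v$ outside $U$. Then either $v$ leaves $A$, by acyclicity, or $v$ has one fewer parent outside $U$. The set $A$ never grows. Hence, within $p+1$ proposals, the inquiry ends or the top of $A$ moves strictly down the forest. ∎

## 3 Preference Reasoning

We now solve optimization tasks with a policy in place of a network. Fix a policy $\sigma$ and a partial interpretation $I$. A completion $J$ *survives* a hearing if it satisfies all $K$ cited rules. Its *score* $g_\sigma(J)$ is the minimum, over deterministic examiner strategies, of the probability that it survives when the respondent follows $\sigma$. For a given $J$, the score and an optimal examiner are found by backward induction on $\Gamma$. Running times count arithmetic operations on reals at unit cost.

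The first step is to show that few completions can have a high score. Given two distinct interpretations $J,J'$ over the same skeleton, their *separating examiner* opens with the first attribute on which they differ. When $w$ is proposed in state $(U,v)$, it moves to $(U,w)$ if $J_w\ne J'_w$, and to $(U\cup\{w\},v)$ otherwise. On a path, this is the bisection protocol for connectivity [12]. The two interpretations always agree on $U$ and differ on the target. Therefore, whatever the respondent does,
$$J\text{ and }J'\text{ agree on the parents of the cited rule and differ on its head.}\tag{1}$$

**Lemma 2.** *The scores of any $K+1$ or fewer distinct completions of $I$ sum to at most $1$.*

*Proof.* Consider the following examiner. As long as at least two of the given completions satisfy all the rules cited so far, it picks two of them and plays their separating examiner in the next inquiry. By (1), at least one of the two violates the cited rule. So at most one completion survives the hearing. Against this examiner the survival events are disjoint, and each has probability at least the corresponding score. ∎

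The second step is to find the high-scoring completions among exponentially many. Let $x$ be a node of $\Gamma$ at which an inquiry opens. To each later node $y$ of this inquiry we attach a pair $(U,v)$. For a respondent node, this is its state. For a node reached by a citation or a proposal, it is the state in which that move was made.

Given an assignment $X$ of functions to $U$, the procedure $\mathrm{Dec}(y,X)$ returns a function $f$ for $v$ and a *confidence* $\kappa\in[0,1]$.

1. If $y$ is reached by citing $e$, return $(e(I,X),1)$.
2. If $y$ is reached by proposing $w$, let $y'$ and $y''$ be its children with states $(U,w)$ and $(U\cup\{w\},v)$. Compute
$$(f',\kappa')=\mathrm{Dec}(y',X),\qquad(f'',\kappa'')=\mathrm{Dec}(y'',X\cup\{w\mapsto f'\}),$$
and return $(f'',\min\{\kappa',\kappa''\})$.
3. If $y$ is a respondent node whose children $y_i$ have probabilities $\sigma_i$, compute $(f_i,\kappa_i)=\mathrm{Dec}(y_i,X)$. Put
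$$W(f)=\sum_{i:f_i=f}\sigma_i\kappa_i,\qquad W=\sum_i\sigma_i\kappa_i.$$
Choose $f$ among the $f_i$ so as to maximize $W(f)$, and return $(f,\max\{0,2W(f)-W\})$.

The minimum in step 2 is borrowed from min-sum decoding [22]. It prevents the errors of the two branches from adding up. Let $J^x$ be the completion that gives each attribute $v$ the function returned at the child $(\emptyset,v,\rho)$ of $x$. Computing $J^x$ visits each node of the inquiry once.

**Lemma 3.** *Suppose that, against every examiner, a completion $J$ satisfies the rule cited in the inquiry opening at $x$ with probability greater than $1/2$. Then $J=J^x$.*

*Proof.* For a node $y$ with pair $(U,v)$, let $(f,\kappa)=\mathrm{Dec}(y,J_U)$. Define the *margin* $\mu(y)$ as $\kappa$ if $f=J_v$, and as $-\kappa$ otherwise. Let $val(y)$ be the least probability, over examiners playing from $y$, that $J$ satisfies the rule ending this inquiry. We prove from the bottom up that
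$$\mu(y)\ge2\,val(y)-1.\tag{2}$$

In case 1, both sides equal $1$ if $J$ satisfies $e$, and $-1$ otherwise.

In case 2, $val(y)=\min\{val(y'),val(y'')\}$, so it suffices to show that $\mu(y)\ge\min\{\mu(y'),\mu(y'')\}$. If $f'\ne J_w$, then $\mu(y)\ge-\kappa'=\mu(y')$, whatever the second call returns. If $f'=J_w$, the second call receives $J_{U\cup\{w\}}$. When $f''=J_v$, we get $\mu(y)=\min\{\mu(y'),\mu(y'')\}$. When $f''\ne J_v$, we get $\mu(y)\ge-\kappa''=\mu(y'')$.

In case 3, $val(y)=\sum_i\sigma_i\,val(y_i)$, so it suffices to show that
$$\mu(y)\ge\sum_i\sigma_i\mu(y_i)=2W(J_v)-W.$$
This is immediate if $f=J_v$. Otherwise $W(J_v)\le W(f)$ and $W(J_v)+W(f)\le W$. Hence
$$2W(J_v)-W\le\min\{0,\,W-2W(f)\}=\mu(y).$$

This proves (2). By hypothesis, every child of $x$ has $val>1/2$. Its margin is therefore positive, and the function it returns is the one assigned by $J$. ∎

We predict by decoding after every possible history, in the spirit of list decoding by conditioning [18]. Call a completion *heavy* if its score exceeds $1/(K+1)$. The algorithm computes $J^x$ for every opening node $x$ and keeps the distinct heavy ones. It outputs each of them with probability equal to its score, and an arbitrary completion with the remaining probability.

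**Theorem 1.** *This algorithm is well defined and runs in time polynomial in $|\Gamma|$ and the size of $I$. Its output $\hat J$ satisfies, for every completion $J$ of $I$,*
$$\mathbb P(\hat J\ne J)\le\Bigl(1+\frac1K\Bigr)\bigl(1-g_\sigma(J)\bigr).$$

*Proof.* By Lemma 2, there are at most $K$ heavy completions, and their scores sum to at most $1$. So the output distribution exists. The algorithm scores at most $|\Gamma|$ candidates, which gives the running time.

Suppose that $J$ differs from every $J^x$. By Lemma 3, at each opening node the examiner can make $J$ violate the next cited rule with conditional probability at least $1/2$. Thus $g_\sigma(J)\le2^{-K}\le1/(K+1)$. It follows that all heavy completions are found.

If $J$ is heavy, then $\mathbb P(\hat J\ne J)\le1-g_\sigma(J)$. If it is not, then $1-g_\sigma(J)\ge K/(K+1)$, and the claimed bound is at least $1$. ∎

## 4 Preference Learning

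At trial $t$, the learner receives an instance, predicts a solution, and then sees the user's solution. The sequence of examples is arbitrary. For optimization tasks, an example is a partial interpretation $I_t$ with a completion $J_t$.

The linear loss $\ell_{\mathtt{opt}}(N;I,J)$ of [14] counts the entries of $N$ that are selected in $J$ at some unknown position where $J$ does not take their top value. The *zero-one loss* $\ell_{01}(N;I,J)$ is $1$ if $N(I)\ne J$, and $0$ otherwise. Thus $\ell_{01}=\min\{1,\ell_{\mathtt{opt}}\}$, and for tree-structured networks $\ell_{01}\le\ell_{\mathtt{opt}}\le ad\,\ell_{01}$. The guarantee of [14] therefore yields $ad\,M+o(T)$ mistakes over $T$ trials when the best network makes $M$. A factor of this order cannot be avoided by a better analysis.

**Example 1.** Take $a$ Boolean attributes of arity zero, so that networks are ordinary CP-nets. Draw examples independently and uniformly from a list of $a+2$. For each attribute $v$, the list has one example in which only $v$ is unknown, all the others equal $1$, and the user chooses $0$. It also has two copies of the example in which everything is unknown and the user chooses $1$ everywhere.

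In every example, the parents of an unknown attribute all equal $1$ in the user's completion. Suppose that $j$ attributes of $N$ prefer $0$ in that context. Over the list, the total $\ell_{\mathtt{opt}}$ of $N$ is $(a-j)+2j=a+j$, and $N$ makes at least $a-j$ mistakes. A learner that picks a network before each trial and has sublinear regret for $\ell_{\mathtt{opt}}$ must drive the average of $j$ to zero. Its asymptotic mistake rate is then at least $a/(a+2)$. The network that always prefers $0$ has rate $2/(a+2)$.

Our learner applies Expanded Hedge to the leaves of $\Gamma$. A *plan* is a subtree of $\Gamma$ that contains the root, all children of each of its examiner nodes, and exactly one child of each of its respondent nodes. At each trial, the leaves receive nonnegative *charges*. The loss $c_t(\omega)$ of a plan $\omega$ is the sum of the charges on its leaves. For a rate $\eta>0$, let
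$$\mathbb P_t(\omega)\propto\exp\Bigl(-\eta\sum_{t'<t}c_{t'}(\omega)\Bigr).$$

We represent this distribution by weight pushing [21]. At a leaf $y$ whose past charges total $C$, set $Z(y)=e^{-\eta C}$. At an examiner node, let $Z$ be the product of its values at the children. At a respondent node, let it be their sum. The policy $\sigma_t$ moves from a respondent node $y$ to its child $y'$ with probability $Z(y')/Z(y)$.

**Lemma 4.** *The policy $\sigma_t$ is computed in $O(|\Gamma|)$ operations, and drawing the respondent's moves independently from it produces a plan with law $\mathbb P_t$. If all plan losses lie in $[0,1]$, then for every plan $\omega^*$,*
$$\sum_t\mathbb E_{\omega\sim\mathbb P_t}\,c_t(\omega)\le(1+\eta)\Bigl(\sum_tc_t(\omega^*)+\frac4\eta(a2^\rho)^K\ln s\Bigr).$$

*Proof.* The weight of a plan is the product of $Z$ over its leaves. By induction, $Z(y)$ is the total weight of the plans of the subtree rooted at $y$, and $\sigma_t$ generates each of them with probability equal to its weight divided by $Z(y)$. This proves the first claim.

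Within a plan, each inquiry has fewer than $2a2^\rho$ respondent nodes and at most $a2^\rho$ endings. So a plan has at most
$$2\sum_{i=1}^K(a2^\rho)^i\le4(a2^\rho)^K$$
respondent nodes. A plan is determined by its moves at these nodes, listed in depth-first order. Hence the number $P$ of plans satisfies $\ln P\le4(a2^\rho)^K\ln s$.

The Hedge bound [11] states that the left-hand side is at most $\bigl(\eta\sum_tc_t(\omega^*)+\ln P\bigr)/(1-e^{-\eta})$. We conclude with $1-e^{-\eta}\ge\eta/(1+\eta)$. ∎

If $N$ has inquiry depth at most $\rho$, we write $\omega_N$ for a plan that cites only rules of $N$.

**Optimization tasks.** Set $\eta=1/K$. At trial $t$, the learner predicts $\hat J_t$ from $\sigma_t$ and $I_t$ by Theorem 1. On receiving $J_t$, it computes a deterministic examiner $\chi_t$ that attains $g_{\sigma_t}(J_t)$. It charges $1$ to each leaf that is consistent with $\chi_t$ and at which $J_t$ has not survived. All other leaves are charged $0$.

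**Theorem 2.** *For every sequence of optimization tasks and every acyclic CPR-net $N$ of inquiry depth at most $\rho$,*
$$\sum_t\mathbb P(\hat J_t\ne J_t)\le\Bigl(1+\frac1K\Bigr)^2\Bigl(\sum_t\ell_{01}(N;I_t,J_t)+4K(a2^\rho)^K\ln s\Bigr).$$
*Each trial takes time $s^{O(K(\rho+1))}$ times a polynomial in the size of $I_t$.*

*In particular, let $0<\varepsilon\le1$, and let $M$ be the number of mistakes of the best tree-structured CPR-net of constant clause and domain size. The learner can be tuned to make at most $(1+\varepsilon)M+a^{O(1/\varepsilon)}\log(a+r)$ mistakes in expectation, in time $(a+r)^{O(\log a/\varepsilon)}$ per trial, up to the same polynomial factor.*

*Proof.* Every plan has exactly one leaf consistent with $\chi_t$. So plan losses lie in $\{0,1\}$, and by Lemma 4,
$$\mathbb E_{\omega\sim\mathbb P_t}\,c_t(\omega)=1-g_{\sigma_t}(J_t).$$
If $N(I_t)=J_t$, then $J_t$ satisfies every rule cited by $\omega_N$. Hence $c_t(\omega_N)\le\ell_{01}(N;I_t,J_t)$. Summing Theorem 1 over the trials and applying Lemma 4 to $\omega_N$ gives the inequality. The running time follows from the same two statements.

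For the last claim, take $K=\lceil3/\varepsilon\rceil$, so that $(1+1/K)^2\le1+\varepsilon$. By Lemma 1, $\rho=\lceil\log_2a\rceil$ suffices, and then $a2^\rho\le2a^2$. ∎

By Lemma 1, the last claim also holds for acyclic networks of constant in-degree and treewidth. For trees of height at most $h$, the exponent of the running time is $O((1+\log h)/\varepsilon)$.

**Ranking tasks.** An example is now a set $S$ of $m\ge2$ distinct interpretations over one skeleton, together with the user's ordering $\pi$ of $S$. A rule with head $v$ *objects* to placing $J$ before $J'$ if, at some tuple $\mathbf o$, it selects the same entry in both interpretations and this entry ranks $J'_v(\mathbf o)$ strictly above $J_v(\mathbf o)$.

The loss $\ell_{\mathtt{rank}}$ of [14] adds up objections over all pairs and all entries. Let $\ell_{\mathtt{pair}}(N;S,\pi)$ be the number of pairs, taken in the order $\pi$, to which at least one rule of $N$ objects. This loss is still a proxy for the quality of the rankings of $N$, but it is at most $\ell_{\mathtt{rank}}$ and can be $a$ times smaller. The learner is charged the Kendall distance $d_{\mathrm K}(\hat\pi,\pi)$, the number of pairs that its ordering $\hat\pi$ reverses.

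Set $K=1$ and $\eta=\varepsilon/2$. At trial $t$, the learner draws a plan from $\mathbb P_t$ and plays it against the separating examiner of each pair in $S_t$. By (1), the cited rule selects the same entries in both interpretations, and they differ on its head. The entry selected at the first tuple where they differ prefers one of them, which we call the *verdict*. The verdicts form a tournament. The learner sorts $S_t$ by QuickSort with uniformly random pivots, using this tournament for comparisons.

After seeing $\pi_t$, the learner goes through all pairs. For each pair, it adds a charge of $1/\binom m2$ to every leaf that is consistent with the pair's separating examiner and whose verdict contradicts $\pi_t$.

**Theorem 3.** *Let $0<\varepsilon\le1$. For every sequence of ranking tasks of size $m$ and every acyclic CPR-net $N$ of inquiry depth at most $\rho$,*
$$\sum_t\mathbb E\,d_{\mathrm K}(\hat\pi_t,\pi_t)\le(2+\varepsilon)\Bigl(\sum_t\ell_{\mathtt{pair}}(N;S_t,\pi_t)+\frac4\varepsilon\,m^2a2^\rho\ln s\Bigr).$$
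*Each trial takes time $s^{O(\rho+1)}$ times a polynomial in the size of $S_t$. The choice $\rho=\lceil\log_2a\rceil$ covers all tree-structured networks.*

*Proof.* The loss $c_t(\omega)$ is the fraction of pairs on which the verdict of $\omega$ contradicts $\pi_t$, so it lies in $[0,1]$. Ailon and Mohri [1] prove that, for any tournament and any ordering $\pi$, the expected Kendall distance from the output of QuickSort to $\pi$ is at most twice the number of pairs on which the tournament contradicts $\pi$. Hence
$$\mathbb E\,d_{\mathrm K}(\hat\pi_t,\pi_t)\le2\tbinom m2\,\mathbb E_{\omega\sim\mathbb P_t}\,c_t(\omega).$$
Every wrong verdict of $\omega_N$ exhibits an objection by a rule of $N$, so $\binom m2c_t(\omega_N)\le\ell_{\mathtt{pair}}(N;S_t,\pi_t)$. Lemma 4 gives the inequality. Each pair requires one traversal of $\Gamma$, which gives the running time. ∎

**A lower bound.** A *convex surrogate* of dimension $D$ and ratio $\alpha\ge1$ for a class $\mathcal N$ consists of a map $\phi:\mathcal N\to\mathbb R^D$ and, for each optimization example $(I,J)$, a convex function $\Lambda(\cdot\,;I,J)$ on the convex hull of $\phi(\mathcal N)$. We require two properties.

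- (S1) For every $N\in\mathcal N$, $\Lambda(\phi(N);I,J)\le\alpha\,\ell_{01}(N;I,J)$.
- (S2) For every point $z$ of the hull and every $I$, some random completion $\hat J$ satisfies $\mathbb P(\hat J\ne J)\le\Lambda(z;I,J)$ for all completions $J$.

The loss $\ell_{\mathtt{opt}}$ is such a surrogate for tree-structured networks, with polynomial dimension and ratio $ad$. Here $\phi(N)$ is the incidence vector of the entries of $N$, and one predicts by drawing a network from a mixture with mean $z$.

Our construction is another one. Let $\phi(N)$ be the incidence vector of the leaves of $\omega_N$. A mixture of plans with mean $z$ is equivalent to the policy $\sigma$ that moves from $y$ to $y'$ with probability $\mathbb P(y'\in\omega\mid y\in\omega)$. The function $(1+1/K)(1-g_\sigma(J))$ is a maximum of linear functions of $z$, one per examiner. It satisfies (S1) with ratio $1+1/K$, and it satisfies (S2) by Theorem 1. For tree-structured Boolean CP-nets and constant $K$, its dimension is $a^{O(\log a)}$.

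This exponent is optimal up to a factor $\log\log a$. The proof passes from dimension to polynomial degree, as in [8,20]. It then bounds the degree of an ordered search problem (compare [6,7]) by the dyadic argument used for triangular truncation [17].

**Theorem 4.** *Every convex surrogate of ratio $\alpha\le a^{1/20}$ for the tree-structured CP-nets over $a$ Boolean attributes has dimension $a^{\Omega(\log a/\log\log a)}$.*

*Proof.* Let $a$ be large, and let $H=2^\nu$ be the largest power of two with $H^5+2\le a$. Then $\alpha\le H^{1/3}$.

*The tasks.* Set aside a source attribute, a sink attribute, and $H$ layers of $H^4$ attributes each. For a choice $V=(V_1,\dots,V_H)$ of one attribute per layer, let $N_V$ contain the path from the source through $V_1,\dots,V_H$ to the sink. All remaining attributes are children of the sink. Every attribute other than the source prefers the value of its parent.

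Let $x$ assign a sign $\pm1$ to each attribute in the layers. In the instance $I_x$, the source is known to be $0$, and each attribute of layer $i$ with sign $+1$ is known to be $i\bmod2$. Everything else is unknown. Let $J_x^0$ and $J_x^1$ fill all unknown positions with $0$ and with $1$, respectively. These completions are distinct, since the sink is unknown.

Write $x_V\in\{\pm1\}^H$ for the signs along $V$. For $0\le i\le H$, let $y^i\in\{\pm1\}^H$ have $+1$ in exactly its first $i$ coordinates. Then
$$x_V=y^i\quad\Longrightarrow\quad N_V(I_x)=J_x^{\,i\bmod2}.\tag{3}$$

*Linearization.* Fix $x$, and put $\ell^b(N)=\ell_{01}(N;I_x,J_x^b)$. Consider two mixtures of networks with the same mean $z$ under $\phi$, and let $\mathbb E_0$ and $\mathbb E_1$ be their expectations. By (S1), convexity and (S2),
$$\alpha\,\mathbb E_0\ell^0+\alpha\,\mathbb E_1\ell^1\ge\Lambda(z;I_x,J_x^0)+\Lambda(z;I_x,J_x^1)\ge1.$$
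By Farkas' lemma, there is therefore an affine function $f_x$ such that
$$1-\alpha\ell^1(N)\le f_x(\phi(N))\le\alpha\ell^0(N)\qquad\text{for all }N.$$

Put $F_V(x)=2f_x(\phi(N_V))-1$. As functions of $x$, all the $F_V$ lie in one linear space $\mathcal W$ of dimension at most $D+1$, and $|F_V|\le2\alpha$. By (3), if $x_V=y^i$, then $F_V(x)\ge1$ for odd $i$ and $F_V(x)\le-1$ for even $i$.

*Reduction to low degree.* For independent uniform $V$ and $x$, define
$$q(y)=\mathbb E[F_V(x)\mid x_V=y].$$
For $B\subseteq\{1,\dots,H\}$, the Fourier coefficient $\hat q(B)$ equals $\mathbb E_V\langle F_V,\psi_{V,B}\rangle$, where $\psi_{V,B}(x)=\prod_{i\in B}x_{V_i}$. The character $\psi_{V,B}$ is uniformly distributed over $H^{4|B|}$ orthonormal functions. The squared norms of their projections onto $\mathcal W$ sum to at most $D+1$. By the Cauchy–Schwarz inequality,
$$|\hat q(B)|\le2\alpha\sqrt{D+1}\,H^{-2|B|}.$$

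Let $\Delta$ be the least positive integer with $H^{2\Delta}\ge D+1$. There are at most $H^j$ sets of size $j$, so
$$\sum_{|B|>\Delta}|\hat q(B)|\le2\alpha H^\Delta\sum_{j>\Delta}H^{-j}\le\frac{4\alpha}H\le\frac12.$$
Let $\tilde q$ be the part of $q$ of degree at most $\Delta$. It is multilinear and bounded by $3\alpha$ on $\{\pm1\}^H$, hence on $[-1,1]^H$. Moreover,
$$2|\partial_i\tilde q(y^i)|=|\tilde q(y^i)-\tilde q(y^{i-1})|\ge1\qquad(1\le i\le H).\tag{4}$$

*The degree bound.* Let $q_j$ be the homogeneous part of $\tilde q$ of degree $j\ge1$. Let $Q$ be the symmetric $j$-linear form with $Q(y,\dots,y)=q_j(y)$. We use two classical facts. A univariate polynomial of degree at most $\Delta$ that is bounded by $1$ on $[-1,1]$ has coefficients at most $3^\Delta$ in absolute value (V. A. Markov). Polarization increases the supremum norm by a factor of at most $j^j/j!\le3^\Delta$. Applying the first fact to $\theta\mapsto\tilde q(\theta y)$, and then the second, shows that $|Q|\le3\alpha9^\Delta$ on arguments from $[-1,1]^H$.

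For $1\le l\le\nu$, divide $\{1,\dots,H\}$ into $2^l$ dyadic blocks of level $l$, and let $A_l(i)$ be the block containing $i$. For a block $A$, let $\beta(A)$ be the indicator vector of its sibling, with sign $+$ if the sibling lies to the left of $A$ and sign $-$ otherwise. The vector $\sum_l\beta(A_l(i))$ agrees with $y^i$ outside coordinate $i$, and $\partial_iq_j$ does not depend on that coordinate. Writing $\mathbf e_i$ for the $i$th unit vector, we obtain
$$\partial_iq_j(y^i)=j\sum_{l_2,\dots,l_j}Q\bigl(\mathbf e_i,\beta(A_{l_2}(i)),\dots,\beta(A_{l_j}(i))\bigr).$$

Fix the levels $l_2,\dots,l_j$ and arbitrary signs $\delta_1,\dots,\delta_H$. Draw independent uniform signs $\xi_{n,A}$ for $2\le n\le j$ and all blocks $A$ of level $l_n$. Put
$$Y_1=\sum_i\delta_i\Bigl(\prod_{n=2}^j\xi_{n,A_{l_n}(i)}\Bigr)\mathbf e_i,\qquad Y_n=\sum_{A\text{ of level }l_n}\xi_{n,A}\,\beta(A).$$
These vectors lie in $[-1,1]^H$, because distinct blocks of one level have disjoint siblings. By multilinearity and independence,
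$$\mathbb E\,Q(Y_1,\dots,Y_j)=\sum_i\delta_i\,Q\bigl(\mathbf e_i,\beta(A_{l_2}(i)),\dots,\beta(A_{l_j}(i))\bigr),$$
so the right-hand side is at most $3\alpha9^\Delta$. Taking $\delta_i$ to be the sign of $\partial_iq_j(y^i)$ and summing over the levels gives
$$\sum_i|\partial_iq_j(y^i)|\le3\alpha9^\Delta j\,\nu^{j-1}.$$

Summing over $j\le\Delta$ and using (4), we find
$$H/2\le3\alpha\Delta^2(9\nu)^\Delta\le3H^{1/3}(36\nu)^\Delta.$$
Hence $\Delta=\Omega(\nu/\log\nu)$. By the minimality of $\Delta$, we have $D+1>H^{2\Delta-2}$. Since $H=\Theta(a^{1/5})$, the theorem follows. ∎
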